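\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbf{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\done}{\hfill$\blacksquare$\par\medskip}

\title{Policy iteration for linear quadratic stochastic control beyond the rank condition: an exact data condition and the number of sampling intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies policy iteration (PI) from exact second-moment data for infinite-horizon linear quadratic stochastic control with $n$ states, $m$ inputs and one Brownian motion multiplying both. The usual rank condition requires $N(N+1)/2$ sampling intervals, where $N=n+m$. We give a PI algorithm that starts from a semidefinite fit and needs no initial stabilizer. It converges to the optimal solution for almost every fit if and only if the data determine that solution among stabilizable, exactly detectable systems with any number of noises. The number of intervals is governed by the noise rank $\rho=\min_c\rank[C-cI,\ D]$. With sufficiently short restarted experiments, $6N-2$ intervals suffice for every plant, and $18N/\rho$ suffice if $\rho\ge1$ is known. For a single run with generic exploration variances, under an excitation assumption and for $\rho\geq1$, $O(N/\rho)$ intervals suffice with a rank-constrained fit. This order is optimal for procedures that see only the moment data, for generic weights, unless the optimal gain vanishes for all weights. An exactly solved example illustrates the algorithm.
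\end{abstract}

\noindent{\bf Key Words:} Linear quadratic stochastic optimal control, Policy iteration, Adaptive dynamic programming, Data informativity

\section{INTRODUCTION}

The infinite-horizon linear quadratic stochastic (LQS) problem goes back to Wonham \cite{Wonham}. Its solution is given by a stochastic algebraic Riccati equation (SARE). When the coefficients are known, the SARE can be solved by policy iteration (PI), see Damm and Hinrichsen \cite{DH}, or by semidefinite programming, see Ait Rami and Zhou \cite{AZ}.

When the coefficients are unknown, adaptive dynamic programming replaces them by data collected on finitely many time intervals. Jiang and Jiang \cite{JJ} did this for deterministic systems. Li et al.\ \cite{LLPX} and Pang and Jiang \cite{PJ} treated multiplicative noise. Our starting point is Theorem 1 of Zhang \cite{Zhang}, see also Zhang and Li \cite{ZL}. It states that model-free PI converges if an initial stabilizer is given and the integrated second moments of the state and input span all symmetric matrices of order $N=n+m$. This rank condition requires at least $N(N+1)/2$ intervals.

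Wang and Zhang \cite{WZ} avoided the initial stabilizer by value iteration, and Cao et al.\ \cite{CWC} by spectrum assignment. Zhang et al.\ \cite{ZLLX} replaced exploration noise by several behavior policies. All three works keep a full-rank condition. Liu and Wang \cite{LW} fit the diffusion matrices to covariances of segments of one trajectory, and their identifiability result, Proposition 3.1 there, assumes the same spanning condition. For deterministic problems, exact conditions on data were obtained by van Waarde et al.\ \cite{vW}, whose notion of informativity we adapt, and by Wu et al.\ \cite{WZS}.

We know of no exact condition for the LQS problem, and of no result determining how many intervals it needs. We use the same exact moment data as \cite{Zhang} and prove the following, where $\rho=\min_{c\in\R}\rank[C-cI,\ D]$.

\begin{enumerate}
\item Theorem 1 replaces the rank condition by a necessary and sufficient condition, relative to systems with any number of noises. The fit is convex and no stabilizer is given.
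\item Theorem 2 shows that the condition is met by $6N-2$ sufficiently short restarted experiments for every plant. If $\rho\ge4\kappa$ for a known positive integer $\kappa$, then $2\lceil N/\kappa\rceil+1$ such experiments suffice. Almost every plant has $\rho=n$. For $n=100$, $m=5$ and $\rho=n$, this gives $11$ intervals in place of $5565$.
\item Theorem 3 treats one run from a fixed initial state, as in \cite{Zhang}, with intervals of any length. Under an excitation assumption, for $\rho\ge1$ and almost all exploration variances, $O(N/\rho)$ intervals suffice if the fit is restricted to one noise, which is a nonconvex constraint. For almost all weights, fewer than $2N/(\rho+1)$ intervals do not suffice for any procedure that sees only the moment data, unless the optimal gain is always zero.
\end{enumerate}

Several ideas come from elsewhere. Lifting to a semidefinite feasibility problem, and the dual certificate argument, come from phase retrieval \cite{CSV,DeH}, as does the use of dimension counts for generic measurements \cite{BCE}. Coppens and Patrinos \cite{CP} used completely positive maps to learn systems with multiplicative noise. The closest analogues of Theorem 2 that we know concern unitary quantum channels, see Reich et al.\ \cite{RGK}, who also use a commutant argument, and Gutoski and Johnston \cite{GJ}. Lemma 5 adapts the anti-diagonal construction of Chen et al.\ \cite{Chen} and Kech \cite{Kech}.

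Section 2 states the problem and collects preliminaries. Section 3 gives the algorithm and its convergence theorem. Section 4 counts the sampling intervals. Section 5 contains an example, and Section 6 concludes.

\head{Notation.} $\Sy^n$ is the space of real symmetric matrices of order $n$, with the trace inner product and the semidefinite order. We write $|\cdot|$ for the Euclidean or Frobenius norm. For a linear map between matrix spaces, $\|\cdot\|$ is the induced norm and $^*$ denotes the adjoint. For vectors, $a\circ b=ab^T+ba^T$. We put
\[
N=n+m,\qquad \nu=\frac{N(N+1)}2,\qquad E=[I_n\ \ 0]\in\R^{n\times N},\qquad \Lambda_K=\begin{bmatrix}I\\K\end{bmatrix}.
\]
The blocks of $S\in\Sy^N$ are $S_{xx},S_{xu},S_{ux},S_{uu}$.

\section{PROBLEM FORMULATION}

Let $z=[x^T,u^T]^T$, $F=[A\ \ B]$ and $G=[C\ \ D]$. The plant and the cost are
\begin{equation}\label{sys}
dx(s)=Fz(s)\,ds+Gz(s)\,dw(s),\qquad x(0)=x_0,
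\end{equation}
\[
J(u)=\mathbb{E}\int_0^\infty (x^TQx+u^TRu)\,ds,
\]
where $w$ is a scalar Brownian motion, $Q\ge0$ and $R>0$. A gain $K$ is a \emph{stabilizer} if $u=Kx$ gives $\mathbb{E}|x(s)|^2\to0$ for every $x_0$. The following assumption of \cite{Zhang} is in force throughout.

\head{Assumption 1.} System (\ref{sys}) has a stabilizer, and $[A,C|Q]$ is exactly detectable.

\head{Problem (LQS).} Minimize $J$ over the square-integrable adapted controls for which $\mathbb{E}|x(s)|^2\to0$.
\medskip

We compare the plant with systems that may have several noises.

\head{Definition 1.} A \emph{model} is a pair $\theta=(F',W)$ with $F'=[A'\ \ B']\in\R^{n\times N}$ and $0\le W\in\Sy^{nN}$. Write $W=\sum_k \mathrm{vec}(G_k)\mathrm{vec}(G_k)^T$ with $G_k=[C_k\ \ D_k]$. The model represents the system $dx=F'z\,ds+\sum_kG_kz\,dw_k$ with independent Brownian motions $w_k$. Its \emph{generator} is the map
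\[
\cL_\theta(Z)=F'ZE^T+EZF'^T+\sum_kG_kZG_k^T,\qquad Z\in\Sy^N .
\]

The generator is linear in $\theta$. The plant is a model $\theta_0$ with $\rank W\le1$, and we write $\cL=\cL_{\theta_0}$. For a model $\theta$ put
\[
\cA_K(X)=\cL_\theta(\Lambda_KX\Lambda_K^T),\qquad \cQ_\theta(P)=\cL_\theta^*(P)+\diag(Q,R).
\]
Then $\Lambda_K^T\cQ_\theta(P)\Lambda_K=\cA_K^*(P)+Q+K^TRK$. The SARE and the formula for its gain together read
\begin{equation}\label{sare}
\cQ_\theta(P)\Lambda_K=0,\qquad P\ge0 .
\end{equation}
Since $\cQ_\theta(P)_{uu}>0$, (\ref{sare}) implies $\cQ_\theta(P)\ge0$. PI takes the form
\begin{equation}\label{pi}
\Lambda_{K_i}^T\cQ_\theta(P_i)\Lambda_{K_i}=0,\qquad K_{i+1}=-\cQ_\theta(P_i)_{uu}^{-1}\cQ_\theta(P_i)_{ux}.
\end{equation}

We use two standard facts \cite{DammBook,DammDet}.

\begin{itemize}
\item[(F1)] The following are equivalent: $K$ is a stabilizer of $\theta$; $\cA_K$ is Hurwitz; $\cA_K(X)<0$ for some $X>0$; there are no $\lambda\ge0$ and nonzero $X\ge0$ with $\cA_K(X)=\lambda X$. In that case $\cA_K^*(P)\le0$ implies $P\ge0$.
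\item[(F2)] Let $\cN_\theta$ be the largest subspace of $\ker Q$ invariant under $A'$ and all $C_k$. It is the kernel of the Gramian $O_\theta=\int_0^1e^{s\cA_0^*}(Q)\,ds$. Exact detectability means that uncontrolled motions starting in $\cN_\theta$ tend to zero in mean square. Equivalently, there are no $\lambda\ge0$ and nonzero $X\ge0$ with $\cA_0(X)=\lambda X$ and $QX=0$.
\end{itemize}

A model is \emph{admissible} if it has a stabilizer and is exactly detectable. This is an open condition on the generator. For stabilizability this follows from (F1). For detectability, normalize $\tr X=1$ in (F2) and use compactness. The next lemma is known, see \cite{DH,DammBook}; we include its short proof.

\head{Lemma 1.} Let $\theta$ be exactly detectable.

(i) If $P\ge0$ and $\Lambda_K^T\cQ_\theta(P)\Lambda_K\le0$, then $K$ is a stabilizer.

(ii) If $\theta$ is admissible, (\ref{sare}) has exactly one solution, called the \emph{optimal pair}. Iteration (\ref{pi}) converges to it from every stabilizer. The pair depends analytically on $(\cL_\theta,Q,R)$.

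\head{Proof.} (i) Otherwise take $\lambda$ and $X$ from (F1). Then $\lambda\langle P,X\rangle+\langle Q+K^TRK,X\rangle\le0$. So $QX=0$ and $KX=0$, which contradicts (F2).

(ii) If $K_i$ is a stabilizer, then $P_i\ge0$ by (F1). The gain $K_{i+1}$ minimizes $\Lambda_K^T\cQ_\theta(P_i)\Lambda_K$, so it is a stabilizer by (i), and $\cA_{K_{i+1}}^*(P_i-P_{i+1})\le0$. Thus $P_i$ decreases, and the limit of $(P_i,K_i)$ solves (\ref{sare}). If $(P,K)$ and $(P',K')$ are solutions, then $\cQ_\theta(P)\geq0$ gives $\cA_{K'}^*(P'-P)\le0$. Hence $P'\ge P$, and equality follows by symmetry. Finally, after $K$ is eliminated, the derivative of the SARE in $P$ is the invertible map $\cA_K^*$. The nearby solutions given by the implicit function theorem have stabilizing gains, so they are nonnegative by (F1). \done

We denote the optimal pair of the plant by $(P^*,K^*)$. The control $u=K^*x$ solves Problem (LQS) \cite[Lemma 1]{Zhang}.

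\section{MODEL-FREE PI ALGORITHM}

The data come from $q$ time intervals $[t_{j-1},t_j]$ of one or several runs with square-integrable adapted inputs:
\[
Z_j=\mathbb{E}\int_{t_{j-1}}^{t_j}zz^T\,ds,\qquad Y_j=\mathbb{E}\big[x(t_j)x(t_j)^T-x(t_{j-1})x(t_{j-1})^T\big].
\]
Their entries are those of the matrices $\eta_{xx},\eta_{xu},\eta_{\overline u},\eta_{\overline x}$ in \cite{Zhang}. The rank condition of that paper is
\begin{equation}\label{rank}
\spn\{Z_1,\dots,Z_q\}=\Sy^N .
\end{equation}
It\^o's formula gives $Y_j=\cL(Z_j)$. Therefore $\theta_0$ belongs to the convex set
\[
\Sigma=\{\theta=(F',W):\ W\ge0,\ \ \cL_\theta(Z_j)=Y_j\ \text{ for } j=1,\dots,q\}.
\]
``Almost every $\theta\in\Sigma$'' refers to Lebesgue measure on the affine hull of $\Sigma$.

\head{Definition 2.} The data are \emph{informative} if every admissible $\theta\in\Sigma$ has the optimal pair $(P^*,K^*)$.
\medskip

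A model in $\Sigma$ need not be admissible. We handle this by removing its unobservable part.

\head{Lemma 2.} Let $\theta$ be any model and let $(P,K)$ solve (\ref{sare}). Then $\ker P\subset\cN_\theta\cap\ker K$. If $\theta$ is exactly detectable, then $\ker P=\cN_\theta$.

\head{Proof.} Let $Px=0$. Then
\[
0=x^T\Lambda_K^T\cQ_\theta(P)\Lambda_Kx=\sum_k|P^{1/2}G_k\Lambda_Kx|^2+x^TQx+x^TK^TRKx .
\]
So $Qx=0$, $Kx=0$ and $PC_kx=0$. Now $\Lambda_K^T\cQ_\theta(P)\Lambda_Kx=0$ reduces to $PA'x=0$. This proves the inclusion. Since $\cQ_\theta(P)\ge0$, the function $\mathbb{E}[x(s)^TPx(s)]$ is nondecreasing along uncontrolled motions in $\cN_\theta$. Under exact detectability it tends to zero, so it is zero initially. \done

Let the rows of $T$ be an orthonormal basis of $\cN_\theta^\perp$, and put $\widehat T=\diag(T,I_m)$. The \emph{reduced model} $\bar\theta$ has coefficients $TF'\widehat T^T$, $TG_k\widehat T^T$ and weights $TQT^T$, $R$. Its unobservable subspace is $\{0\}$, so it is exactly detectable. Invariance of $\cN_\theta$ gives
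\begin{equation}\label{lift}
\cQ_\theta(T^T\bar PT)=\widehat T^T\cQ_{\bar\theta}(\bar P)\widehat T,\qquad \widehat T\Lambda_{\bar KT}=\Lambda_{\bar K}T .
\end{equation}
Thus $(\bar P,\bar K)$ solves (\ref{sare}) for $\bar\theta$ exactly when $(T^T\bar PT,\bar KT)$ solves it for $\theta$. If $Q=0$, the reduced model is empty and the lifted matrices are read as zero.

As in \cite{AZ}, a stabilizer is obtained from a linear matrix inequality:
\begin{equation}\label{lmi}
Z>0,\qquad \cL_{\bar\theta}(Z)<0 .
\end{equation}
Indeed, every $Z>0$ equals $\Lambda_KX\Lambda_K^T+\diag(0,S)$ with $X=Z_{xx}>0$, $K=Z_{ux}Z_{xx}^{-1}$ and $S>0$. Also $\cL_{\bar\theta}(\diag(0,S))\ge0$. By (F1), a solution of (\ref{lmi}) yields a stabilizer $K$. Conversely, every stabilizer yields a solution with $S$ small.

\begin{algorithm}[h]
\caption{}
\begin{algorithmic}[1]
\State Collect $(Z_j,Y_j)$, $j=1,\dots,q$, and select $\theta\in\Sigma$.
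\State Compute $T$ and the reduced model $\bar\theta$.
\State Solve (\ref{lmi}) and set $\bar K_0=Z_{ux}Z_{xx}^{-1}$.
\State For $i=0,1,\dots$, compute $\bar P_i$ and $\bar K_{i+1}$ from (\ref{pi}) for $\bar\theta$.
\State Output $P_i=T^T\bar P_iT$ and $K_i=\bar K_iT$.
\end{algorithmic}
\end{algorithm}

The algorithm is model-free in the sense that it is given none of $A,B,C,D$. The selected model may differ from the plant. We say that the algorithm \emph{succeeds} for $\theta$ if (\ref{lmi}) is feasible and, for each of its solutions, $P_i\to P^*$ and $K_i\to K^*$.

\head{Theorem 1.} The following statements are equivalent.
\begin{itemize}
\item[(a)] The data are informative.
\item[(b)] $\cQ_\theta(P^*)\Lambda_{K^*}=0$ for every $\theta\in\Sigma$.
\item[(c)] Algorithm 1 succeeds for almost every $\theta\in\Sigma$.
\end{itemize}
If they hold and $Q>0$, the algorithm succeeds for every $\theta\in\Sigma$. For any data, it succeeds whenever $\cL_\theta=\cL$. In that case each $K_i$ is a stabilizer of the plant, and $(P_i,K_i)$ are the PI iterates of the plant.

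\head{Proof.} We first note that the algorithm succeeds for any $\theta$ with
\begin{equation}\label{good}
\cQ_\theta(P^*)\Lambda_{K^*}=0,\qquad \cN_\theta=\ker P^* .
\end{equation}
By Lemma 2 we can then write $P^*=T^T\bar PT$ and $K^*=\bar KT$. By (\ref{lift}), $(\bar P,\bar K)$ solves (\ref{sare}) for $\bar\theta$. Lemma 1(i) shows that $\bar\theta$ is admissible, and Lemma 1(ii) gives convergence.

(a)$\Rightarrow$(b). Let $\theta\in\Sigma$ and $\theta_t=\theta_0+t(\theta-\theta_0)$. For small $t\ge0$ this is an admissible element of $\Sigma$, so $\cQ_{\theta_t}(P^*)\Lambda_{K^*}=0$. The left side is affine in $t$, so it also vanishes at $t=1$.

(b)$\Rightarrow$(a). This is the uniqueness in Lemma 1(ii).

(b)$\Rightarrow$(c). Lemma 2 gives $\cN_{\theta_0}=\ker P^*\subset\cN_\theta$ for every $\theta\in\Sigma$. The Gramian $O_\theta$ is analytic on the affine hull of $\Sigma$. A minor that is nonzero at $\theta_0$ is therefore nonzero almost everywhere. Hence $\cN_\theta=\cN_{\theta_0}$, and (\ref{good}) holds, for almost every $\theta\in\Sigma$. If $Q>0$, then $\cN_\theta=\{0\}$ for every $\theta$.

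(c)$\Rightarrow$(b). If the algorithm succeeds for $\theta$, its limit solves (\ref{sare}) for $\theta$, by Lemma 1(ii) and (\ref{lift}). So the identity in (b) holds on a dense subset of $\Sigma$, and hence on $\Sigma$.

Finally, let $\cL_\theta=\cL$. Then $O_\theta=O_{\theta_0}$, so (\ref{good}) holds. By (\ref{lift}) the outputs satisfy (\ref{pi}) for the plant, and Lemma 1(i) shows that the $K_i$ are stabilizers. \done

Condition (\ref{rank}) forces $\cL_\theta=\cL$ on $\Sigma$. So Theorem 1 covers all data covered by \cite[Theorem 1]{Zhang}, and from the same $K_0$ the two algorithms produce the same iterates.

\section{NUMBER OF SAMPLING INTERVALS}

Define the \emph{noise rank}
\[
\rho=\min_{c\in\R}\rank(G-cE)\le n .
\]
The shift by $cE$ appears because noise of the form $cx\,dw$ affects second moments in the same way as a change of drift. If $(C,D)$ is controllable, then $\rho=n$. This is so for almost every plant.

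We call a family $\Xi_1,\dots,\Xi_q\in\Sy^N$ \emph{separating} if there is $\gamma>0$ such that
\begin{equation}\label{sep}
\|\cL_\theta-\cL\|\le\gamma\max_j|(\cL_\theta-\cL)(\Xi_j)|\qquad\text{for every model }\theta .
\end{equation}
If $(Z_j)$ is separating, Algorithm 1 succeeds for every $\theta\in\Sigma$. A family whose span contains a separating family is separating. The property is also open: if each $\Xi_j$ moves by at most $1/(2\gamma)$, then (\ref{sep}) holds with $2\gamma$.

\head{Lemma 3.} Let $X,Y$ be real matrices of the same size.

(i) If $\rank X\ge2$ and $Xv,Yv$ are linearly dependent for every $v$, then $Y=cX$ for some $c\in\R$.

(ii) Suppose that $\rank(aX+bY)\ge\rho$ for all real $(a,b)\ne(0,0)$, and let $k\le\rho/2$. Then $[XV,\ YV]$ has rank $2k$ for almost every matrix $V$ with $k$ columns.

\head{Proof.} (i) For $v\notin\ker X$ write $Yv=c(v)Xv$. If $Xv$ and $Xv'$ are independent, then $c(v)=c(v+v')=c(v')$. If they are dependent, compare both with a third vector whose image is independent of them. So $c$ is constant on a dense set.

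(ii) It suffices to find one $V$. Suppose that $j<k$ columns have been chosen and that their images span a space $U$ of dimension $2j\le\rho-2$. Modulo $U$, the map $X$ has rank at least two and $Y$ is not a multiple of it. By (i), some $v$ has $Xv,Yv$ independent modulo $U$. Take it as the next column. \done

Part (ii) applies to $(E,G)$ and to $(E^T,G^T)$. We now construct two separating families.

Let $\kappa$ be a positive integer with $4\kappa\le\rho$, and put $b=\lceil N/\kappa\rceil$. Let $V_1,\dots,V_b\in\R^{N\times\kappa}$ have independent standard Gaussian entries. Let $T_1=\diag(1,\dots,\kappa)$, and let $T_2$ be the $\kappa\times\kappa$ matrix of ones. \emph{Design I} consists of the $2b+1$ matrices $VV^T$, where $V$ runs through the list
\begin{equation}\label{frames}
V_a\ \ (1\le a\le b),\qquad V_1+V_a\ \ (2\le a\le b),\qquad V_1+V_2T_1,\qquad V_1+V_2T_2 .
\end{equation}

\head{Lemma 4.} Design I is separating with probability one.

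\head{Proof.} Almost surely the columns of $V_1,\dots,V_b$ span $\R^N$. By Lemma 3(ii), almost surely
\begin{equation}\label{indep}
\rank[EV_1,\ GV_1,\ EV_a,\ GV_a]=4\kappa,\qquad a=2,\dots,b .
\end{equation}
Then $[EV,\ GV]$ has full column rank for each $V$ in (\ref{frames}). Let $\Pi_V$ be the orthogonal projector whose kernel is $\im[EV,\ GV]$. Put $\mathcal G=\spn\{E,G\}$.

\emph{Step 1. If $\Pi_VXV=0$ for all $V$ in (\ref{frames}), then $X\in\mathcal G$.} Write $XV_a=EV_a\alpha_a+GV_a\beta_a$ with $\alpha_a,\beta_a\in\R^{\kappa\times\kappa}$. For a member $V=V_1+V_aS$ of the list, write also $XV=EV\alpha+GV\beta$. Comparing coefficients by (\ref{indep}) gives $\alpha=\alpha_1$ and $\alpha_aS=S\alpha_1$. The choice $S=I$ shows that $\alpha_a=\alpha_1$ for all $a$. The other two choices show that $\alpha_1$ commutes with $T_1$ and $T_2$, so it is a multiple of $I$. The same holds for $\beta_1$. Since the columns of the $V_a$ span $\R^N$, we obtain $X\in\mathcal G$.

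\emph{Step 2.} Let $\mathcal T$ be the linear space of maps
\[
\Delta(Z)=HZE^T+EZH^T+MZG^T+GZM^T,\qquad H,M\in\R^{n\times N}.
\]
Suppose that $\Delta\in\mathcal T$ vanishes on the design. Multiplying $\Delta(VV^T)=0$ on the left by $\Pi_V$ gives $\Pi_V[HV,\ MV][EV,\ GV]^T=0$. Thus $\Pi_VHV=\Pi_VMV=0$, and $H,M\in\mathcal G$ by Step 1. It follows that
\[
\Delta(Z)=c_1EZE^T+c_2(EZG^T+GZE^T)+c_3GZG^T .
\]
Since $[EV_1,\ GV_1]$ has full column rank, $\Delta(V_1V_1^T)=0$ forces $c_1=c_2=c_3=0$. Hence $\max_V|\Delta(VV^T)|$ is a norm on $\mathcal T$.

\emph{Step 3.} Let $\theta$ be a model, $\Delta=\cL_\theta-\cL$ and $\delta=\max_V|\Delta(VV^T)|$. Let $G_k^\perp$ be the component of $G_k$ orthogonal to $\mathcal G$, and put $\Delta_\perp(Z)=\sum_kG_k^\perp Z(G_k^\perp)^T$. Then $\Delta-\Delta_\perp\in\mathcal T$, and therefore
\[
\sum_V\tr\big(\Pi_V\Delta(VV^T)\Pi_V\big)=\sum_k\sum_V|\Pi_VG_k^\perp V|^2 .
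\]
By Step 1 the form $X\mapsto\sum_V|\Pi_VXV|^2$ is positive definite on $\mathcal G^\perp$. So $\|\Delta_\perp\|\le\sum_k|G_k^\perp|^2\le\gamma_1\delta$. Step 2 then gives $\|\Delta-\Delta_\perp\|\le\gamma_2\delta$. The constants do not depend on $\theta$. \done

For $l=2,\dots,2N$ and $\tau\in\{1,2,3\}$, let $T_{l,\tau}\in\Sy^N$ have $(i,j)$ entry $\tau^i+\tau^j$ if $i+j=l$, and zero otherwise. \emph{Design II} consists of $I$ and the matrices $I+T_{l,\tau}/|T_{l,\tau}|$. These are $6N-2$ positive semidefinite matrices.

\head{Lemma 5.} Design II is separating for every plant.

\head{Proof.} Let $0\ne S\in\Sy^N$ be orthogonal to the design. We show that $S$ has at least three negative eigenvalues. Let $l$ be the least index for which the polynomial $f(\tau)=\sum_{i+j=l}S_{ij}\tau^i$ is nonzero. It vanishes at $1,2,3$. Since $f(\tau)=\tau^lf(1/\tau)$, it also vanishes at $1/2$ and $1/3$. By Descartes' rule of signs, $f$ has at least six nonzero coefficients. So there are $a_1<a_2<a_3<l/2$ with $S_{a_i,l-a_i}\ne0$.

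By the choice of $l$, the principal submatrix of $S$ on the indices $a_1,a_2,a_3,l-a_1,l-a_2,l-a_3$ has the form
$\left[\begin{smallmatrix}0&L\\L^T&*\end{smallmatrix}\right]$,
where $L$ is triangular with nonzero diagonal. This submatrix has three negative eigenvalues, and the claim follows by interlacing.

The matrices with at most two negative eigenvalues form a closed cone. By compactness, $|S|\le\gamma_1\max_j|\langle S,\Xi_j\rangle|$ on this cone, where $(\Xi_j)$ is the design. Let $\Delta=\cL_\theta-\cL$ and $|p|=1$. The matrix $\Delta^*(pp^T)$ lies in the cone, because it is nonnegative on $\{z:p^TEz=p^TGz=0\}$. Hence $|\Delta^*(pp^T)|\le\gamma_1\max_j|\Delta(\Xi_j)|$. The matrices $pp^T$ span $\Sy^n$, so (\ref{sep}) follows. \done

A design $(\Xi_j)$ is run with \emph{restarts} as follows. In experiment $j$, draw $z(0)$ from the centered Gaussian law with covariance $\Xi_j$, independently of $w$. Hold $u$ constant and record $(Z_j,Y_j)$ on $[0,h]$.

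\head{Theorem 2.} For Design II, and with probability one for Design I, there is $h_0>0$, depending on the plant and the design, with the following property. For $0<h<h_0$ the restarted data are separating, and Algorithm 1 succeeds for every $\theta\in\Sigma$. Thus $6N-2$ intervals suffice for every plant. If $\rho\ge1$, one of the designs has at most $18N/\rho$ intervals.

\head{Proof.} We have $Z_j/h\to\Xi_j$ as $h\to0$. Apply Lemmas 4 and 5, the openness of (\ref{sep}), and Theorem 1. If $1\le\rho\le3$, then $6N-2\le18N/\rho$. If $\rho\ge4$, take $\kappa=\lfloor\rho/4\rfloor\ge\rho/7$. Then $2\lceil N/\kappa\rceil+1\le14N/\rho+3\le17N/\rho$. \done

\head{Remark 1.} The limit in Theorem 2 is exactly $(P^*,K^*)$, with no error of order $h$. It is also stable under data errors. Suppose that separating data are replaced by $(\widetilde Z_j,\widetilde Y_j)$ with errors at most $\delta\le1/(2\gamma)$. In Step 1 minimize the convex function $\max_j|\cL_\theta(\widetilde Z_j)-\widetilde Y_j|$ to within $\delta$. Comparison with $\theta_0$ gives $\|\cL_\theta-\cL\|\le2\gamma(2\|\cL\|+3)\delta$. For small $\delta$ the model $\theta$ is admissible, and the argument following (\ref{good}) shows that the algorithm converges to its optimal pair. By Lemma 1(ii), this pair is $(P^*,K^*)+O(\delta)$.
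\medskip

Next we consider a single run from $x_0$, with $t_j=jh$ and any $h>0$. The input is $u=K^bx+e$, where the gain $K^b$ need not be a stabilizer.

\head{Assumption 2.} There are deterministic, bounded, piecewise continuous signals $e_1,\dots,e_\nu$ on $[0,h]$ such that the matrices $S_l=\mathbb{E}\int_0^hzz^Tds$, obtained from $x(0)=0$ and $u=K^bx+e_l$, form a basis of $\Sy^N$.
\medskip

The assumption holds if one such signal, applied from the origin, meets (\ref{rank}) within $[0,h]$, since delayed copies of it produce all the matrices $\mathbb{E}\int_0^{t}zz^Tds$, $t\le h$. Moreover, one fixed list of signals serves almost every plant. To see this, take $C=0$, $D=0$ and $(A,B)$ controllable. If $S$ is orthogonal to $\int_0^hzz^Tds$ for all signals, delaying and differentiating gives $z(t)^TSz(t)=0$ at points of continuity. Since $z(t)$ can be any vector, $S=0$. So a list exists for this plant. The determinant of its matrices $S_l$, viewed as vectors, is a nonzero analytic function of $(A,B,C,D)$.

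We use the exploration noise
\begin{equation}\label{explore}
e(s)=\sum_{l=1}^\nu\xi_{jl}\,e_l(s-t_{j-1}),\qquad t_{j-1}\le s<t_j .
\end{equation}
Here the $\xi_{jl}$ are centered Gaussian variables with variances $\sigma_{jl}>0$, independent of each other and of $w$. By linearity of (\ref{sys}) and independence,
\begin{equation}\label{affine}
Z_j=\sum_{l=1}^\nu\sigma_{jl}S_l+\big(\text{an affine function of the }\sigma_{il}\text{ with }i<j\big).
\end{equation}
So $\sigma\mapsto(Z_1,\dots,Z_q)$ is the restriction of an affine bijection $\R^{q\nu}\to(\Sy^N)^q$. The next two lemmas bound the size of the set of one-noise models whose generator differs from $\cL$ by a map of given rank.

\head{Lemma 6.} Let $X,Y$ be matrices of the same size, with ranks $a\le b$. The linear map $Z\mapsto XZY^T+YZX^T$ on symmetric matrices has rank at least $ab/6$.

\head{Proof.} For subspaces $U,U'$ with $\dim(U\cap U')=d$, bases extending a basis of $U\cap U'$ give
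\begin{equation}\label{prod}
\dim\spn\{v\circ v':v\in U,\ v'\in U'\}=\dim U\dim U'-\tbinom d2\ge\tfrac12\dim U\dim U' .
\end{equation}
Let $k$ be the rank in question. For $z'\in\ker X$ the image of $z\circ z'$ is $Xz\circ Yz'$. Since $\dim Y(\ker X)\ge b-a$, we get $k\ge a(b-a)/2$.

Next choose $\Gamma$ and $V$ such that $\Gamma XV=I_a$ and $L=\Gamma YV$ is invertible. A generic choice followed by a normalization achieves this. Then $k$ is at least the rank of $S\mapsto LS+SL^T$ on $\Sy^a$. This map has eigenvalues $\lambda_i+\lambda_j$, $i\le j$, where $\lambda_i\ne0$ are the eigenvalues of $L$. Divide the $\lambda_i$ into those with argument in $[0,\pi)$ and the rest. Sums within a class are nonzero, so $k\ge a^2/4$. Hence $k\ge\frac13\cdot\frac{a(b-a)}2+\frac23\cdot\frac{a^2}4=\frac{ab}6$. \done

\head{Lemma 7.} Let $\widehat E,\widehat G\in\R^{r\times N}$ together have $2r$ independent rows. For $H,M\in\R^{r\times N}$ put
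\[
\Delta_{H,M}(Z)=HZ\widehat E^T+\widehat EZH^T+MZM^T-\widehat GZ\widehat G^T .
\]
For each $k\ge1$, the semialgebraic set $\{(H,M):\rank\Delta_{H,M}=k\}$ has dimension less than $112kN/r$.

\head{Proof.} Put $d=k/r$. If $d>r/56$, the trivial bound $2rN$ suffices. Assume $d\le r/56$, so that $r\ge8$. Let $\Delta=\Delta_{H,M}$ have rank $k$. Note that $\widehat G$ maps $\ker\widehat E$ onto $\R^r$.

\emph{Step 1.} If $\im Z\subset\ker\widehat E$, then
\[
2\Delta(Z)=(M-\widehat G)Z(M+\widehat G)^T+(M+\widehat G)Z(M-\widehat G)^T .
\]
One of $M\pm\widehat G$ has rank at least $r/2$ on $\ker\widehat E$. Changing the sign of $M$ does not change $\Delta$, so we may assume that it is $M+\widehat G$. By Lemma 6, the space $U=(M-\widehat G)\ker\widehat E$ has dimension $a\le12d$. There is $L\in\R^{r\times r}$ such that
\[
Mz\equiv\widehat Gz+L\widehat Ez\pmod U\qquad\text{for all }z .
\]

\emph{Step 2.} Choose a maximal list $y_1,\dots,y_v$ such that the $2v$ vectors $y_i,Ly_i$ are independent modulo $U$. Put $U_1=U+\spn\{y_i\}$ and $U_2=U_1+\spn\{Ly_i\}$. Let $\Pi_1,\Pi_2$ be the orthogonal projectors with kernels $U_1,U_2$. If $\widehat Ez=0$ and $\widehat Ez'=y_i$, then
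\[
\Delta(z\circ z')=Hz\circ y_i+Mz\circ Mz'-\widehat Gz\circ\widehat Gz',
\qquad
\Pi_1\Delta(z\circ z')\Pi_1=\Pi_1\widehat Gz\circ\Pi_1Ly_i .
\]
By (\ref{prod}), $k\ge v(r-a-v)/2$. Since $a+2v\le r$ and $a\le r/2$, we have $r-a-v\ge r/4$. Hence $v\le8d$ and $\dim U_2\le28d\le r/2$.

By maximality, $\Pi_2y$ and $\Pi_2Ly$ are dependent for every $y$. Lemma 3(i) gives $\Pi_2L=c\Pi_2$ for some $c$. So the columns of $M_0=M-\widehat G-c\widehat E$ lie in $U_2$, and $\rank M_0\le28d$.

\emph{Step 3.} Put $H_0=H+c\widehat G+\frac12c^2\widehat E$. Then
\[
\Pi_2\Delta(Z)\Pi_2=\Pi_2(H_0Z\widehat E^T+\widehat EZH_0^T)\Pi_2 .
\]
Since $\rank\Pi_2\widehat E\ge r/2$, Lemma 6 gives $\rank\Pi_2H_0\le12d$. Thus $\rank H_0\le40d$.

Up to the sign of $M$, the pair $(H,M)$ is a polynomial function of $(c,M_0,H_0)$. The $r\times N$ matrices of rank at most $t$ form a set of dimension at most $t(N+r)$, and $r\le N/2$. The required dimension is therefore at most $1+102dN$. This is less than $112dN$, because $dN\ge2$. \done

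\head{Theorem 3.} Let Assumption 2 hold, and let the data come from one run with exploration (\ref{explore}).
\begin{itemize}
\item[(i)] Suppose that $q\ge2N+1$, or that $\rho\ge2$ and $q\ge112N/\lfloor\rho/2\rfloor$. For almost every $\sigma$, every $\theta\in\Sigma$ with $\rank W\le1$ has $\cL_\theta=\cL$. Algorithm 1 succeeds for each such $\theta$.
\item[(ii)] Suppose that $\rho\ge1$, that $q<2N/(\rho+1)$, and that $B^TP+D^TPC\ne0$ for some $P\in\Sy^n$. For almost every $\sigma$ there is another stabilizable plant of the form (\ref{sys}) that produces exactly the same data with other variances $\sigma'$. The optimal pairs of the two plants differ for almost all $Q>0$, $R>0$.
\item[(iii)] Suppose that $\rho\ge1$ and $q\ge18N/\rho+1$. There is a nonempty open set of variances, depending on the plant, for which Algorithm 1 succeeds for every $\theta\in\Sigma$.
\end{itemize}
The last hypothesis in (ii) excludes only plants with $K^*=0$ for all weights.

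\head{Proof.} By (\ref{affine}), a property of almost every tuple $(Z_j)\in(\Sy^N)^q$ holds for almost every $\sigma$.

(i) Consider first the second bound, and put $r=\lfloor\rho/2\rfloor$. By Lemma 3(ii), for almost every $\Gamma\in\R^{r\times n}$ the matrices $\widehat E=\Gamma E$ and $\widehat G=\Gamma G$ satisfy the hypothesis of Lemma 7. Fix such a $\Gamma$. For $k\ge1$ consider the semialgebraic set
\[
\{(H,M,Z_1,\dots,Z_q):\ \rank\Delta_{H,M}=k,\ \ \Delta_{H,M}(Z_j)=0\text{ for all }j\}.
\]
Its fibers over $(H,M)$ have dimension $q(\nu-k)$. By Lemma 7 its dimension is less than $112kN/r+q(\nu-k)\le q\nu$. So its projection to $(\Sy^N)^q$ is a null set. Outside these finitely many null sets, a map $\Delta_{H,M}$ that vanishes on all $Z_j$ is zero.

Let $\theta\in\Sigma$ have drift $F'$ and one diffusion matrix $G'$, and put $\Delta=\cL_\theta-\cL$. Then $\Gamma\Delta(\cdot)\Gamma^T=\Delta_{H,M}$ with $H=\Gamma(F'-F)$ and $M=\Gamma G'$. Hence $\Gamma\Delta(\cdot)\Gamma^T=0$. The usable matrices $\Gamma$ are dense, so the kernels of the maps $Y\mapsto\Gamma Y\Gamma^T$ on $\Sy^n$ intersect in $\{0\}$. Finitely many of them already do so. Applying the argument to these gives $\Delta=0$.

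If $q\ge2N+1$, use the same argument with arbitrary rows $\Gamma\in\R^{1\times n}$. Then $k=1$, and $(H,M)$ ranges over a space of dimension $2N<q$, so Lemma 7 is not needed.

(ii) Write $G=cE+UV^T$, where $U\in\R^{n\times\rho}$ and $V\in\R^{N\times\rho}$ have full column rank. For a tuple $Z=(Z_j)$ define
\[
\varphi_Z:\R^{N\times\rho}\to(\Sy^\rho)^q,\qquad\varphi_Z(V')=(V'^TZ_jV')_j .
\]
Let $r_0$ be the largest rank of the derivative $d\varphi_Z(V')$ over all $Z$ and $V'$. Then $r_0\le q\rho(\rho+1)/2<\rho N$. The rank $r_0$ is attained on an open set, hence at some $V'=LV$ with $L$ invertible. Replacing each $Z_j$ by $L^TZ_jL$ shows that it is attained at $V$ for some $Z$. Since minors are polynomials, it is attained at $V$ for almost every $Z$. For such $Z$ the rank is constant near $V$, and the level set of $\varphi_Z$ through $V$ is locally a manifold of positive dimension.

Choose $V'\ne\pm V$ in this level set, close to $V$, and put
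\[
G'=cE+UV'^T,\qquad F'=F+cU(V-V')^T .
\]
The generator of this plant is $\cL+\Delta$, where $\Delta(Z)=U(V'^TZV'-V^TZV)U^T$. So $\Delta(Z_j)=0$ for all $j$. Also $\Delta\ne0$. Otherwise $V'^Tz=\pm V^Tz$ for each $z$, and then $V'=\pm V$, since $\R^N$ is not a union of two proper subspaces.

For $V'$ close to $V$ the new plant is stabilizable. Its affine map (\ref{affine}) is close to that of the original plant. Hence some positive $\sigma'$ produces the same $Z_j$, and then the $Y_j$ agree as well.

Suppose that the two optimal pairs coincide on a set of positive definite weights of positive measure. There $\Delta^*(P^*)\Lambda_{K^*}=0$. By analyticity this holds for all $Q>0$, $R>0$. Put
\[
M(P)=B^TP+D^TPC,\qquad K(P,R)=-(R+D^TPD)^{-1}M(P).
\]
For $Q>0$ we have $P^*>0$ by Lemma 2. Solving the SARE for $Q$ shows that the pairs $(P^*,R)$ obtained from positive definite weights fill an open set. So the rational identity
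\[
\Delta^*(P)\Lambda_{K(P,R)}=0
\]
holds for all $P>0$, $R>0$. Letting $R=tI$ with $t\to\infty$ gives $\Delta^*(P)_{xx}=0$ and $\Delta^*(P)_{ux}=0$. Then $\Delta^*(P)_{uu}SM(P)=0$ for all $S$ in an open subset of $\Sy^m$, and hence for all $S\in\Sy^m$. If $M(P)\ne0$, this forces $\Delta^*(P)_{uu}=0$. Such $P$ are dense, so $\Delta=0$, a contradiction.

(iii) By Lemmas 4 and 5 and the count in Theorem 2, there is a separating family $\Xi_1,\dots,\Xi_{q-1}$, with repetitions if necessary. Put $\Xi_0=0$ and $\bar S=\sum_lS_l$. By (\ref{affine}) we can choose positive variances successively so that $Z_j=c_j\bar S+\Xi_{j-1}$ for $j=1,\dots,q$, with each $c_j>0$ large enough. The span of these $Z_j$ contains every $\Xi_j$. So $(Z_j)$ is separating, and it remains so for nearby variances. \done

\section{NUMERICAL EXAMPLE}

This example uses one run, no exploration noise and no given stabilizer. All values are exact. Let $Q=I$, $R=1$, $x_0=[1,1]^T$ and
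\[
A=\begin{bmatrix}-1&0\\0&0\end{bmatrix},\quad
B=\begin{bmatrix}0\\1\end{bmatrix},\quad
C=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad
D=\begin{bmatrix}1\\0\end{bmatrix}.
\]
Substitution in (\ref{sare}) gives $P^*=I$ and $K^*=[0,-1]$. Apply $u=0$ on $[0,3]$ and $u=3x_2$ on $(3,6]$. Since $u(u-3x_2)=0$ throughout, condition (\ref{rank}) fails for every choice of sampling instants. We take $t_j=j$, $j=0,\dots,6$.

The second moments $(X_{11},X_{12},X_{22})$ of the state have derivatives
\[
(-2X_{11}+X_{22},\ 0,\ X_{11})\qquad\text{and}\qquad(-2X_{11}+16X_{22},\ 6X_{12},\ X_{11}+6X_{22})
\]
in the two phases. Each system has three distinct real eigenvalues. The modal coordinates are $X_{12}$ and $X_{11}+(1\pm\sqrt2)X_{22}$ in the first phase, and $X_{12}$ and $X_{11}+(4\pm4\sqrt2)X_{22}$ in the second. None vanishes at the start of its phase; at time $3$ this follows from $X_{12}=1$ and $0<X_{11}\le X_{22}$. By the Vandermonde determinant, each phase gives three independent matrices $Z_j$. Together they span a space of dimension five, whose orthogonal complement is given by the form $u(u-3x_2)$.

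Hence for each $\theta\in\Sigma$ there is $Y\in\Sy^2$ with $(\cL_\theta-\cL)(zz^T)=u(u-3x_2)Y$. Let $z$ be one of $[1,1,0]^T$, $[1,-1,0]^T$, $[2,1,3]^T$. In each case $Gz$ is parallel to $x$. Take a nonzero $p\perp x$ and put $z_t=z+[0,0,t]^T$. Since $W\ge0$,
\[
0\le p^T\cL_\theta(z_tz_t^T)p=t^2p_1^2+\big(t^2+(2u-3x_2)t\big)p^TYp\qquad\text{for all }t\in\R .
\]
Here $2u-3x_2\ne0$, so $p^TYp=0$. This holds for three pairwise independent vectors $p$, and therefore $Y=0$.

By Theorem 1, Algorithm 1 succeeds for every $\theta\in\Sigma$. One possible outcome of Step 3 is $K_0=[0,-2]$. It leads to
\[
P_0=\diag\big(\tfrac97,\tfrac{11}7\big),\quad K_1=\big[0,-\tfrac54\big],\quad
P_1=\diag\big(\tfrac{81}{79},\tfrac{83}{79}\big),\quad K_2=\big[0,-\tfrac{41}{40}\big].
\]

\section{CONCLUSION}

The rank condition of model-free PI can be replaced by informativity of the data, and the initial stabilizer can be dropped at the same time. For the experiments of Section 4 and $\rho\ge1$, the number of intervals falls from $N(N+1)/2$ to order $N/\rho$, and Theorem 3(ii) gives a matching generic lower bound for a single run. The constants have not been optimized. The results count intervals of exact moment data, not the sample paths needed to estimate those moments. We leave open whether the convex fit attains this order in a single run with variances chosen independently of the plant.

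\end{document}
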